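\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hfs}{\hfill\ensuremath{\square}}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}

\title{A Short Stability Proof for Prediction-Consistent Sequence-Based Control with I.I.D.\ Delays and Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quevedo and Jurado gave a condition for stochastic stability of a non-linear plant driven by buffered input sequences over a network with i.i.d.\ delays and dropouts. Their proof relies on the assertion that the Lyapunov function contracts whenever the buffer is non-empty. Taking this property as a hypothesis, we prove their theorem, with the same threshold, by multiplying out one product and summing a geometric series. No Markov model, return times or stochastic Lyapunov theorem are needed. The hypothesis cannot be omitted: without it, the theorem is false. It holds automatically when no packet is delayed by a positive time shorter than the horizon, and on every other network we give a counterexample. Larger packets restore it for all delay distributions.
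\end{abstract}

\section{Introduction}
\label{sec:introduction}
In a \emph{Networked Control System} (NCS), commands may reach the actuator late or not at all. \emph{Sequence-Based Control} (SBC) guards against this by placing inputs for $N$ time steps in each packet and storing them at the actuator. When losses are random, the buffer will still run empty from time to time. Stability then depends on whether the growth at those instants is outweighed by the contraction at the others.

Quevedo and Jurado \cite[Thm.~1]{QJ} expressed this balance as $\alpha\Omega<1$. Here, $\alpha$ bounds the open-loop growth of a Lyapunov function $V$, whereas $\Omega$ is a matrix series built from the delay distribution and the nominal contraction rate $\rho$. Their argument follows \cite{QG11}. It computes the transition probabilities of the buffer length, derives the distribution of the return times to the empty buffer, applies a stochastic Lyapunov theorem at those times, and finally bounds the trajectory in between. For delay-free anytime control, \cite{QG13} obtains explicit conditions by a similar sampling method, and \cite{DLQ} replaces return times by Markov jump system theory and a Schur complement. The latter is the simplest alternative known to us, but with delays it would still require the Markov property and the transition probabilities of the buffer length. A separate line of work \cite{GPW,FGPV} stresses \emph{prediction consistency}: the inputs assumed by a predictor should be those that the plant actually received.

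In this note, we work directly with the independent packet delays. We bound $V$ by a product and expand it over sets of instants at which the buffer is empty. This device is familiar from pinning models as the Mayer expansion; see, e.g., \cite{AB}. The observation which shortens the proof is that the instants in such a set can be assigned \emph{disjoint} blocks of packets. Independence then bounds the whole expansion by a geometric series, which converges exactly when $\alpha\Omega<1$.

The statement of \cite[Thm.~1]{QJ} needs a correction, since it is false as printed (Example~\ref{ex:counter}). Its proof asserts that predicted and actual states agree, and hence that $V$ contracts, whenever the buffer is non-empty. A delayed packet can violate this. Our Theorem~\ref{thm:main} therefore lists the contraction as a hypothesis, and retains the remaining assumptions, the threshold and the conclusion. Proposition~\ref{prop:exact} shows that this proves the printed statement for every horizon and delay distribution for which it is true. Proposition~\ref{prop:tree} attains the same threshold for all delay distributions, using packets with $2^N-1$ inputs instead of $N$.

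\paragraph*{Notation}
We use $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The class $\mathscr{K}_\infty$ consists of the continuous, strictly increasing bijections of $[0,\infty)$. As in \cite{QJ}, $\mathbf{1}_N=[1\;0\;\cdots\;0]^T\in\R^N$. Empty sums equal $0$, empty products and $0^0$ equal $1$, and $\max\emptyset=-\infty$. All mappings are Borel measurable.

\section{NCS Architecture}
\label{sec:architecture}
We recall the setting of \cite{QJ}. The plant is
\begin{equation}
  \label{eq:plant}
  x(k+1)=f(x(k),u(k)),\quad k\in\N_0,
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\U\subseteq\R^p$, $0\in\U$ and $f(0,0)=0$.

\begin{ass}
  \label{ass:CLF}
  For some $\kappa\colon\R^n\to\U$, $V\colon\R^n\to[0,\infty)$, $\varphi_1,\varphi_2\in\mathscr{K}_\infty$ and $\rho\in[0,1)$, every $x\in\R^n$ satisfies
  $$\varphi_1(|x|)\leq V(x)\leq\varphi_2(|x|),\qquad V(f(x,\kappa(x)))\leq\rho V(x).$$
\end{ass}

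\subsubsection{Network and Buffer}
The packet computed from $x(\ell)$, called packet $\ell$, reaches the actuator at time $\ell+\tau(\ell)$. A loss on either the sensor link or the actuator link is recorded as $\tau(\ell)=\infty$. Packet $\ell$ is usable up to time $\ell+N-1$, where $N\in\N$ is fixed. The newest time-stamp received and the buffer length are
\begin{equation}
  \label{eq:T}
  \begin{split}
    T(k)&\eq\max\{\ell\in\N_0\colon 1\leq\ell+\tau(\ell)\leq k\},\\
    \lambda(k)&\eq\max(0,T(k)+N-k).
  \end{split}
\end{equation}
In particular, $\lambda(0)=0$.\footnote{In \cite{QJ}, the buffer is declared empty at time $0$. The lower limit $1$ in~\eqref{eq:T} expresses this: a packet arriving at time $0$ is not stored. Only Proposition~\ref{prop:exact}(a) depends on this reading.} We write $e(k)=1$ if $\lambda(k)=0$, and $e(k)=0$ otherwise. An empty buffer yields a zero input:
\begin{equation}
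  \label{eq:zero}
  u(k)=0\quad\text{if $e(k)=1$.}
\end{equation}

\subsubsection{Control Sequences}
Starting from $x(\ell;\ell)=x(\ell)$, the controller of \cite{QJ} computes, for $\ell\leq k\leq\ell+N-1$,
$$u(k;\ell)=\kappa(x(k;\ell)),\qquad x(k+1;\ell)=f(x(k;\ell),u(k;\ell)).$$
These $N$ inputs form packet $\ell$, and the actuator applies
\begin{equation}
  \label{eq:SBC}
  u(k)=u(k;T(k))\quad\text{if $e(k)=0$.}
\end{equation}

\section{The i.i.d.\ Case}
\label{sec:iid}
Let $q$ be the success probability of the sensor link, and let $p_0,p_1,\dots,p_\infty$ be the delay distribution of the actuator link.

\begin{ass}
  \label{ass:iid}
  The delays $\{\tau(k)\}_{k\in\N_0}$ are i.i.d., with $\Prob\{\tau(k)=i\}=qp_i$ for $i\in\N_0$, and are independent of $x(0)$.\footnote{Independence of $x(0)$ is tacit in \cite{QJ}. Remark~\ref{rem:rate} removes it from Theorem~\ref{thm:main}.}\hfs
\end{ass}

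The buffer is empty at time $s$ precisely when no packet newer than $s-N$ has arrived. Thus, for $s\geq N$,
\begin{equation}
  \label{eq:empty}
  e(s)=1\iff\tau(s-N+1+j)\geq N-j,\;\;\forall j\in\N_0.
\end{equation}
The $j$-th condition in~\eqref{eq:empty} has probability
\begin{equation*}
  c_j\eq\Prob\{\tau(0)\geq N-j\}=1-q\sum_{\ell=0}^{N-j-1}p_\ell,
\end{equation*}
which equals $1$ for $j\geq N$. Our analysis leads to the scalar
\begin{equation}
  \label{eq:Psi}
  \Psi\eq\sum_{d=0}^{\infty}\rho^d c_0c_1\cdots c_d\leq\frac{1}{1-\rho}.
\end{equation}
The constant used in \cite{QJ} is
\begin{equation}
  \label{eq:Omega}
  \Omega\eq c_0\bigg(1+\rho\sigma^T\sum_{j=0}^{\infty}(\rho\mathcal{P})^j\mathbf{1}_N\bigg),
\end{equation}
where $\sigma^T=q[p_{N-1}\;\cdots\;p_0]$, $\mathcal{P}=[p_{ij}]_{i,j=1}^N$ and, for $0\leq i,j\leq N$,
\begin{equation}
  \label{eq:pij}
  p_{ij}\eq
  \begin{cases}
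    qp_{N-j}&\text{if $1\leq i\leq j$,}\\
    c_j&\text{if $i=j+1$,}\\
    0&\text{if $i\geq j+2$,}\\
    p_{1j}&\text{if $i=0$.}
  \end{cases}
\end{equation}
For us, \eqref{eq:pij} is only part of the definition of $\Omega$; we never use these numbers as transition probabilities of $\lambda$. The following algebraic identity translates between the two constants.

\begin{lem}
  \label{lem:identity}
  The series in~\eqref{eq:Omega} converges, and $\Omega=\Psi/(1+\rho\Psi)$. Hence, for $\alpha\geq0$,
  $$\alpha\Omega<1\iff(\alpha-\rho)\Psi<1.$$
\end{lem}
\begin{IEEEproof}
  See Appendix~\ref{proof:identity}.
\end{IEEEproof}
This identity has the form of the classical relation between the generating functions of returns and of first returns \cite[Ch.~XIII]{Feller}. We verify it directly.

\section{Stability Analysis}
\label{sec:stability}
The stability notion and the open-loop bound are those of \cite{QJ}.

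\begin{defi}[Stochastic Stability]
  We call the loop stochastically stable if $\sum_{k\geq0}\E\{\varphi(|x(k)|)\}$ is finite for at least one $\varphi\in\mathscr{K}_\infty$.\hfs
\end{defi}

\begin{ass}
  \label{ass:open}
  We have $\E\{\varphi_2(|x(0)|)\}<\infty$ and, for some $\alpha\geq0$, $V(f(x,0))\leq\alpha V(x)$ for all $x\in\R^n$.\hfs
\end{ass}

The last assumption is the inequality which \cite[Appendix~C]{QJ} infers from the assertion $x(k)=x(k;T(k))$. By Assumption~\ref{ass:CLF}, it holds whenever a non-empty buffer delivers $u(k)=\kappa(x(k))$.

\begin{ass}
  \label{ass:consistent}
  Almost surely, $V(x(k+1))\leq\rho V(x(k))$ at all instants $k$ with $e(k)=0$.\hfs
\end{ass}

\begin{thm}
  \label{thm:main}
  Let the loop~\eqref{eq:plant}--\eqref{eq:zero} satisfy Assumptions~\ref{ass:CLF} to~\ref{ass:consistent}, the inputs for a non-empty buffer being given by~\eqref{eq:SBC} or by any other rule. If $\alpha\Omega<1$, then the loop is stochastically stable.
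\end{thm}
\begin{IEEEproof}
  See Appendix~\ref{proof:main}.
\end{IEEEproof}

\begin{rem}[Decay rate and initial state]
  \label{rem:rate}
  Let $\beta$ and $M(k)$ be as in Appendix~\ref{proof:main}. Since $\Psi$ is continuous in $\rho\in[0,1)$, the bound~\eqref{eq:geometric} stays finite when $(\rho,\beta)$ is replaced by $(z\rho,z\beta)$, with $z>1$ close to $1$. This replacement multiplies $M(k)$ by $z^{k-N}$. Thus, $\E\{M(k)\}$ and $\E\{V(x(k))\}$ are $O(z^{-k})$. If $x(0)$ is allowed to depend on the delays, then~\eqref{eq:product} and the Cauchy--Schwarz inequality give $\E\{V(x(k))^{1/2}\}=O(z^{-k/2})$, so the theorem remains valid with $\varphi=\varphi_1^{1/2}$.\hfs
\end{rem}

\section{Prediction Consistency}
\label{sec:consistency}
Theorem~1 of \cite{QJ} is Theorem~\ref{thm:main} for the rule~\eqref{eq:SBC}, but without Assumption~\ref{ass:consistent}. The difficulty is that packet $\ell$ presumes that its inputs are applied from time $\ell$ onwards. If the buffer is empty while the packet is in transit, then the plant receives zeros instead.

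\begin{ex}
  \label{ex:counter}
  Take $f(x,u)=2x+u$, $\U=\R$, $\kappa(x)=-2x$, $V(x)=|x|$ and $x(0)=1$, so that $\rho=0$ and $\alpha=2$. Let $N=2$ and $q=p_1=1$. Assumptions~\ref{ass:CLF} to~\ref{ass:open} hold, and $c_0=0$ gives $\Omega=0$. However, every one-step prediction is zero. Hence $u(0)=0$, and~\eqref{eq:SBC} gives $u(k)=u(k;k-1)=\kappa(0)=0$ for all $k\geq1$. Therefore, $x(k)=2^k$.\hfs
\end{ex}

This failure is not peculiar to deterministic delays. The next result identifies the networks on which the printed statement is valid.

\begin{prop}
  \label{prop:exact}
  Fix $N$ and the delay distribution in Assumption~\ref{ass:iid}, and consider the loop~\eqref{eq:plant}--\eqref{eq:SBC}.
  \begin{itemize}
  \item[(a)] If $\Prob\{0<\tau(0)<N\}=0$, then Assumption~\ref{ass:CLF} implies Assumption~\ref{ass:consistent}. Thus, Assumptions~\ref{ass:CLF} to~\ref{ass:open} and $\alpha\Omega<1$ suffice for stochastic stability.
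  \item[(b)] Otherwise, there are a scalar plant, a feedback law and an initial distribution which satisfy Assumptions~\ref{ass:CLF} to~\ref{ass:open} and $\alpha\Omega<1$, but for which the loop is not stochastically stable.
  \end{itemize}
\end{prop}
\begin{IEEEproof}
  See Appendix~\ref{proof:exact}.
\end{IEEEproof}

In case (b), a guarantee covering all plants requires a change to the scheme. One option, in the spirit of the scenario trees of \cite{SM}, is to send one input for each pattern of empty instants. For binary words $w$ of length at most $N-1$, the controller computes at time $\ell$
$$\chi_\emptyset=x(\ell),\quad\chi_{w0}=f(\chi_w,\kappa(\chi_w)),\quad\chi_{w1}=f(\chi_w,0),$$
and transmits the $2^N-1$ values $v_w(\ell)\eq\kappa(\chi_w)$. The all-zero words give the original sequence. The actuator remembers the last $N-1$ values of $e$ and, if $e(k)=0$, applies
\begin{equation}
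  \label{eq:tree}
  u(k)=v_w(T(k)),\quad w=\big(e(T(k)),\dots,e(k-1)\big).
\end{equation}
This needs no acknowledgments, no knowledge of the delay distribution and no plant model at the actuator.

\begin{prop}
  \label{prop:tree}
  If~\eqref{eq:tree} replaces~\eqref{eq:SBC}, then Assumption~\ref{ass:CLF} implies Assumption~\ref{ass:consistent}. Thus, for every delay distribution, Assumptions~\ref{ass:CLF} to~\ref{ass:open} and $\alpha\Omega<1$ suffice for stochastic stability of the modified loop.
\end{prop}
\begin{IEEEproof}
  See Appendix~\ref{proof:tree}.
\end{IEEEproof}

\section{Numerical Example}
\label{sec:example}
Write $\Psi_N$ for the value of~\eqref{eq:Psi} at horizon $N$. Factoring out $c_0$ gives
$$\Psi_N=\Prob\{\tau(0)\geq N\}\,(1+\rho\Psi_{N-1}),\qquad\Psi_0=\frac{1}{1-\rho},$$
so the stability condition can be checked by hand. The parameters of \cite[Sec.~VI]{QJ} are $\rho=1/2$, $\alpha=1.618$, $q=0.9$, $p_0=0.2$ and $p_1=p_2=0.25$. They yield, to three decimals,
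$$
\begin{array}{c|ccc}
  N&1&2&3\\ \hline
  \Prob\{\tau(0)\geq N\}&0.820&0.595&0.370\\
  \Psi&1.640&1.083&0.570\\
  \Omega&0.901&0.703&0.444
\end{array}
$$
The inequality $\Psi<1/(\alpha-\rho)\approx0.894$ is first met at $N=3$, which is the horizon found in \cite{QJ}. Since this network has $qp_1>0$, the guarantee that we obtain there is the one of Proposition~\ref{prop:tree}, with seven inputs per packet.

\section{Conclusions}
\label{sec:conclusions}
Provided that a non-empty buffer contracts the Lyapunov function, the stability condition of \cite{QJ} follows from the independence of disjoint blocks of packets and a geometric series. We have also determined the networks on which the original scheme guarantees this contraction, and shown that the unqualified statement fails on all others. It would be of interest to know whether, for general plants and delays, the same threshold can be attained with smaller packets than those of~\eqref{eq:tree}, without placing a plant model at the actuator.

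\appendix

\subsection{Proof of Lemma~\ref{lem:identity}}
\label{proof:identity}
Matrix indices range over $\{0,\dots,N\}$. Since $c_j=c_{j-1}+qp_{N-j}$ for $1\leq j\leq N$, the partial row sums of~\eqref{eq:pij} are, for all $m\in\N_0$,
\begin{equation}
  \label{eq:rows}
  \sum_{j\leq m}p_{ij}=
  \begin{cases}
    c_m&\text{if $i\leq m+1$,}\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}
In particular, $\mathcal{P}$ is non-negative with row sums at most $1$, so the series in~\eqref{eq:Omega} converges. Put
$$y_0=1,\quad[y_1\;\cdots\;y_N]=\rho\sigma^T\sum_{d=0}^{\infty}(\rho\mathcal{P})^d,\quad Y_m=\sum_{j\leq m}y_j.$$
As $\sigma^T=[p_{01}\;\cdots\;p_{0N}]$ and $\Omega=c_0Y_1=\sum_iy_ip_{i0}$, we have
$$y_0=1-\rho\Omega+\rho\sum_iy_ip_{i0},\qquad y_j=\rho\sum_iy_ip_{ij}\quad(j\geq1).$$
Summing over $j\leq m$ and using~\eqref{eq:rows} gives
$$Y_m=1-\rho\Omega+\rho c_mY_{m+1},\quad m\in\N_0.$$
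The $Y_m$ are bounded and $\rho<1$, so iterating from $m=1$ yields $\Omega=c_0Y_1=(1-\rho\Omega)\Psi$. Thus, $\Omega=\Psi/(1+\rho\Psi)$, and $\alpha\Omega<1$ reads $\alpha\Psi<1+\rho\Psi$.\hfs

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}
Let $\beta\eq\max(\alpha-\rho,0)$, so that $\beta\Psi<1$ by Lemma~\ref{lem:identity}. By~\eqref{eq:zero} and Assumptions~\ref{ass:open} and~\ref{ass:consistent},
$$V(x(k+1))\leq(\rho+\beta e(k))V(x(k)).$$
Hence each $\E\{V(x(k))\}$ is finite and, for $k\geq N$,
\begin{equation}
  \label{eq:product}
  \begin{split}
    V(x(k))&\leq(\rho+\beta)^NV(x(0))M(k),\\
    M(k)&\eq\prod_{s=N}^{k-1}(\rho+\beta e(s)).
  \end{split}
\end{equation}

Multiply out $M(k)$. Each term is specified by the instants $N\leq s_1<\dots<s_m<k$, $m\geq0$, at which $\beta e(s)$ is chosen. With $s_0=N-1$, $s_{m+1}=k$ and gaps $d_i=s_{i+1}-s_i-1$, this term is
$$\beta^m\rho^{d_0+\dots+d_m}\,e(s_1)\cdots e(s_m).$$
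For each $i\in\{1,\dots,m\}$, keep only the conditions $j=0,\dots,d_i$ in the description~\eqref{eq:empty} of the event $e(s_i)=1$. They concern the packets
$$s_i-N+1,\;\dots,\;s_{i+1}-N,$$
and these blocks are disjoint for different $i$. By independence,
$$\E\{e(s_1)\cdots e(s_m)\}\leq\prod_{i=1}^{m}c_0c_1\cdots c_{d_i}.$$
For fixed $m$, as $(s_1,\dots,s_m,k)$ varies, the gaps $(d_0,\dots,d_m)$ run through $\N_0^{m+1}$ exactly once. All terms being non-negative, we obtain
\begin{equation}
  \label{eq:geometric}
  \begin{split}
    \sum_{k=N}^{\infty}\E\{M(k)\}
    &\leq\sum_{m=0}^{\infty}\;\sum_{d_0,\dots,d_m\geq0}\rho^{d_0}\prod_{i=1}^{m}\beta\rho^{d_i}c_0\cdots c_{d_i}\\
    &=\frac{1}{1-\rho}\sum_{m=0}^{\infty}(\beta\Psi)^m<\infty.
  \end{split}
\end{equation}
Since $M(k)$ is independent of $x(0)$, \eqref{eq:product} and~\eqref{eq:geometric} give
$$\sum_{k=N}^{\infty}\E\{\varphi_1(|x(k)|)\}\leq\frac{(\rho+\beta)^N\,\E\{\varphi_2(|x(0)|)\}}{(1-\rho)(1-\beta\Psi)}<\infty.$$
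The terms with $k<N$ are finite as well, which proves the theorem.\hfs

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{proof:exact}
(a) Let $e(k)=0$ and $\ell=T(k)$. Then $\tau(\ell)\leq k-\ell<N$, so that, almost surely, $\tau(\ell)=0$ and $\ell\geq1$. Since $T$ is non-decreasing, $T(s)=\ell$ and $u(s)=u(s;\ell)$ for all $\ell\leq s\leq k$. Hence $x(k)=x(k;\ell)$ and $u(k)=\kappa(x(k))$. Assumption~\ref{ass:consistent} follows, and Theorem~\ref{thm:main} applies.

(b) Choose $d\in\{1,\dots,N-1\}$ with $qp_d>0$. Let $\U=\R$, $\kappa(x)=x$, $V(x)=|x|$, $\varphi_1(s)=\varphi_2(s)=s$ and
$$f(x,u)=\tfrac14(|x|+|u|)+\exp(|u(u-x)|)-1.$$
Let $x(0)\geq0$ be independent of the delays, with finite mean and infinite second moment. As $f(x,x)=|x|/2$ and $f(x,0)=|x|/4$, Assumptions~\ref{ass:CLF} to~\ref{ass:open} hold with $\rho=1/2$ and $\alpha=1/4$. Since $\alpha<\rho$, Lemma~\ref{lem:identity} gives $\alpha\Omega<1$.

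The event $A=\{\tau(0)=\dots=\tau(d)=d\}$ has positive probability. On $A$, the buffer is empty before time $d$, and $T(d)=0$. Thus, $x(d)=4^{-d}x(0)$, whereas $u(d)=2^{-d}x(0)$, and so
$$1+x(d+1)\geq\exp(a\,x(0)^2),\qquad a\eq4^{-d}-8^{-d}>0.$$
Let $L$ be the number of instants $k$ with $|x(k)|\geq1$. Because $f(x,u)\geq|x|/4$ for every $u$, on $A$ we have
$$L\geq\log_4(1+x(d+1))-1\geq\frac{a\,x(0)^2}{\ln4}-1.$$
Since $A$ is independent of $x(0)$, it follows that $\E\{L\}=\infty$. Consequently, for every $\varphi\in\mathscr{K}_\infty$,
$$\sum_{k=0}^{\infty}\E\{\varphi(|x(k)|)\}\geq\varphi(1)\,\E\{L\}=\infty,$$
and the loop is not stochastically stable.\hfs

\subsection{Proof of Proposition~\ref{prop:tree}}
\label{proof:tree}
We show by induction on $k$ that $u(k)=\kappa(x(k))$ whenever $e(k)=0$. Suppose that this holds before time $k$, and that $e(k)=0$. At each $s$ with $T(k)\leq s<k$, the plant received $\kappa(x(s))$ if $e(s)=0$, and zero if $e(s)=1$. This is the recursion which defines $\chi_w$ from $x(T(k))$, for the word $w$ in~\eqref{eq:tree}. Hence $\chi_w=x(k)$ and $u(k)=\kappa(x(k))$. Assumption~\ref{ass:consistent} follows, and Theorem~\ref{thm:main} applies.\hfs

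\end{document}
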